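# The Sketching Complexity of Locating the Best Match

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sketch of an $n$-bit text that decides whether an $m$-bit pattern occurs in it must have $\Omega(n)$ bits, for $2\log n\le m\le n/2$. We ask instead where the pattern fits best. We show that $\tilde O(n/(\varepsilon^2m))$ bits suffice, for every text and pattern, to find with high probability a position whose Hamming distance to the pattern is within a factor $1+\varepsilon$ of the minimum. This bound, capped at $n$, is tight up to polylogarithmic factors when $\varepsilon\le 1/8$ and both $n/m$ and $m/\log n$ exceed a constant. For edit distance we obtain approximation $2^{O(\sqrt{\log m\log\log m})}\log^2 n$ with $\tilde O(n/m)$ bits.

## 1 Introduction

In many applications of pattern matching, the pattern is known to come from the text. A sequencing read is a noisy copy of part of a genome, and an audio clip is a noisy copy of part of a recording. The task is to find out which part.

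Bar-Yossef, Jayram, Krauthgamer and Kumar [3] asked whether a text can be replaced by a short randomized *sketch* that still supports pattern matching. They proved that deciding whether a pattern of length $m\ge\log n+O(1)$ occurs in a text of length $n$ requires a sketch of $\Omega(n-m)$ bits. Consequently, a short sketch cannot approximate the distance from the pattern to its best match within any finite factor.

In this paper we ask whether a short sketch can nevertheless tell *where* the best match is. This is easy for a random text, since one can cut it into blocks of length $m/4$ and keep a distance sketch of each block. In a repetitive text, however, many substrings may look alike on the blocks they contain and differ near their ends. The lower bound of [3] comes precisely from the difficulty of checking the last bit of a pattern. We show that this difficulty does not prevent locating the pattern.

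**Results.** Let $D_i$ be the Hamming distance between the pattern and the length-$m$ substring of the text that starts at position $i$, and let $D^*=\min_i D_i$. All strings are binary, and $\tilde O,\tilde\Theta$ hide factors polylogarithmic in $n$.

Our first main result is a sketch of $\tilde O(n/(\varepsilon^2m))$ bits from which all the numbers $D_i-D^*$ can be estimated within $\pm\varepsilon(D_i+D^*)$, with high probability. Thus the distance profile is cheap to approximate up to a common additive term, even though that one term costs $\Omega(n-m)$ bits. The sketch yields a position with $D_i\le(1+\varepsilon)D^*$, without any prior bound on $D^*$. If $D^*\le k$ is promised, a variant with $\tilde O(kn/m)$ bits finds the optimal positions exactly.

We also prove lower bounds, assuming that $n/m$ and $m/\log n$ exceed a suitable constant $C$. They show that the complexity of the approximate problem is
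$$\tilde\Theta\big(\min\{n,\ n/(\varepsilon^2m)\}\big)\qquad\text{for }0<\varepsilon\le 1/8,$$
and that of the exact problem is $\tilde\Theta(kn/m)$ for $C\log n\le k\le m$. We do not determine the powers of the logarithms. These results appear in Section 3.

Our second main result, in Section 4, concerns edit distance. A sketch of $\tilde O(n/m)$ bits locates the best match within a factor $2^{O(\sqrt{\log m\log\log m})}\log^2n$. Under the same assumption on $n$ and $m$, this size is optimal up to polylogarithmic factors for any finite approximation. We do not claim that the approximation factor is optimal.

**Techniques.** To compare two similar substrings against a pattern, it suffices to know a sample of the places where they differ. There may be $\Theta(n^2)$ similar pairs, but a sample stored for one pair also serves $\Omega(m)$ translates of that pair, at half the length. We show that $\tilde O(n/m)$ pairs, with their translates, connect all similar pairs by short paths. The obstacle is that a pair can be translated in one direction only, because the two substrings may diverge immediately after their ends. We overcome it by finding a cycle among the translates and sliding it until one of its edges reaches its end. Periodic texts need no separate treatment.

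Edit distance is not a sum over positions, so sampling does not apply. Instead we show that every text has $\tilde O(n/m)$ landmarks such that, whenever two similar substrings diverge, one of them passes a landmark. The proof analyzes a random walk on the text.

**Related work.** The sketch of [3] distinguishes distance $k/2$ from distance $k$ with $O((n/k)\log n)$ bits. It gives no compression when the pattern has few errors. Indyk and Wagner [8] sketch a Euclidean point set for $(1+\varepsilon)$-approximate nearest neighbor queries with about $\varepsilon^{-2}\log n$ bits per point, and prove a nearly matching lower bound for inverse-polynomial error. They already observe that finding a neighbor can be cheaper than estimating its distance. Applied to the substrings of a text, their sketch is longer than the text, whereas ours uses $\tilde O(1/(\varepsilon^2m))$ bits per substring when $n\ge 2m$.

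For patterns promised to occur exactly, savings of this kind are familiar from minimizers [17], weak prefix search [4] and locality-preserving perfect hashing [16]. We claim no novelty for that special case. Noisy patterns in *random* texts are treated in [2, 9]. Encodings of approximate occurrences in $\tilde O(kn/m)$ bits are given in [5, 12, 13], which also represent many alignments by a few, but there the encoder knows the pattern. We know of no earlier sketch of size $o(n)$ that locates a constant-factor approximate best match for arbitrary texts and patterns.

Our proofs borrow several ideas. Bounding the size of a spanner through short cycles is classical [1]. The rainbow cycle bound we use is due to Janzer and Sudakov [10] and to Kim, Lee, Liu and Tran [11]. The leave-one-out step is the sampling lemma of Gärtner and Welzl [7]. Sliding a cycle to the boundary is akin to Gaboriau's treatment of independent systems of interval isometries [6].

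## 2 Preliminaries

### 2.1 Communication complexity

We use the model of [3]. Alice holds a text $x\in\{0,1\}^n$, Bob holds a pattern $y\in\{0,1\}^m$, and they share random bits. Alice sends one message, the sketch. For every pair $(x,y)$, Bob's answer must be correct with probability at least $2/3$. The size of the sketch is its worst-case length. Running time is not restricted.

### 2.2 Locating the best match

The *windows* of $x$ are the strings $x^i=x[i,i+m-1]$ for $i\in[n-m+1]$. For a distance $d$, put $D_i=d(x^i,y)$ and $D^*=\min_iD_i$. In the *$c$-approximate best match* problem, Bob must output an index $i$ with $D_i\le cD^*$.

In Section 3, $d$ is the Hamming distance $\mathrm{HD}$, and in Section 4 it is the edit distance $\mathrm{ED}$. Allowing substrings of other lengths would decrease the optimal edit distance by a factor of at most 2.

**Notation.** Throughout, $6\le m\le n$, logarithms are to base 2, and $h=\lceil\log n\rceil$. We write $x\langle u,\ell\rangle=x[u-\ell+1,u]$ for the substring of length $\ell$ that ends at $u$.

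The *scales* are the numbers $0,1,2,4,\dots,2^{\lceil\log m\rceil}$. For every integer $0\le\Delta\le m$ there is a scale in $[\Delta,2\Delta]$.

For an integer $p\ge1$, call $a$ *$p$-even* if $\lfloor a/p\rfloor$ is even. At least half of the integers in any range $0\le a<L$ are $p$-even, and no two $p$-even integers differ by exactly $p$.

## 3 Hamming distance

We first construct a sketch that compares every two windows, and use it to locate the best match. We then show that its size is nearly optimal.

### 3.1 Upper bounds

**Theorem 1.** *For $0<\varepsilon\le1/2$ there is a sketch of size $O(\varepsilon^{-2}\frac nm\log^4n\log^2m)$ from which Bob computes numbers $\Delta_{ij}$ such that, with probability at least $1-1/n$,*
$$|\Delta_{ij}-(D_i-D_j)|\le\varepsilon\,\mathrm{HD}(x^i,x^j)\qquad\text{for all }i,j.$$

*Proof.* The main step is a statement about pairs of integers. Fix $1\le L\le n$. A *link* is a pair $(u,v)$ with $L\le u<v\le n$. Its *slides* are the edges $\{u-a,v-a\}$ with *offset* $0\le a<L$. A set $F$ of links *spans* $(u,v)$ if $u$ and $v$ are joined by a walk of fewer than $2h$ edges that are slides of distinct members of $F$. Every link spans itself, and enlarging $F$ preserves spanning.

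**Lemma 1.** *For every set $E$ of links, there is a distribution on subsets $F\subseteq E$ of size $O(\frac nL\log^2n)$ under which each link of $E$ is spanned with probability at least $0.9$.*

*Proof.* We need the rainbow cycle bound of [10, 11] for multigraphs and with a bound on the length, so we include a proof.

**Proposition 1.** *Let $G$ be a loopless multigraph on at most $n$ vertices, with minimum degree at least $4h^2$. Suppose that its edges are colored so that each color class is a matching. Then $G$ has a closed walk of length $2h$ whose edges have distinct colors.*

*Proof.* For each color $c$, let $A_c$ be the symmetric matrix with entry $(\deg u\deg v)^{-1/2}$ for every edge $uv$ of color $c$, and zeros elsewhere. Let $A=\sum_cA_c$, with eigenvalues $\lambda_s$. The vector $(\sqrt{\deg v})_v$ has eigenvalue 1, so $\operatorname{tr}A^{2h}\ge1$. Since color classes are matchings, $\sum_cA_c^2$ is diagonal, with entries at most $1/(4h^2)$.

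Let $a,b\ge0$ be integers with $a+b=2h-2$. In an orthonormal eigenbasis of $A$, the weighted AM–GM inequality and the symmetry of $A_c$ give
$$\operatorname{tr}(A_cA^aA_cA^b)=\sum_{s,t}(A_c)_{st}^2\lambda_t^a\lambda_s^b\le\sum_{s,t}(A_c)_{st}^2\lambda_s^{2h-2}=\operatorname{tr}(A_c^2A^{2h-2}).$$
The sum of the right-hand side over $c$ is at most $\operatorname{tr}A^{2h-2}/(4h^2)$.

Expand $\operatorname{tr}A^{2h}$ as the sum of the nonnegative terms $\operatorname{tr}(A_{c_1}\cdots A_{c_{2h}})$. If the required walk does not exist, every nonzero term repeats a color. Summing over the two places of a repetition, we obtain
$$\operatorname{tr}A^{2h}\le\binom{2h}{2}\frac{\operatorname{tr}A^{2h-2}}{4h^2}<\frac12\operatorname{tr}A^{2h-2}.$$
But Hölder's inequality gives $\operatorname{tr}A^{2h-2}\le n^{1/h}(\operatorname{tr}A^{2h})^{1-1/h}\le2\operatorname{tr}A^{2h}$, a contradiction. ∎

Put $q_0=8h^2n/L$. We claim that in any set of more than $q_0$ links, some link is spanned by the others. Form a multigraph on $[n]$ by taking, for each link $(u,v)$, its slides with $(v-u)$-even offset, colored by that link. Each color class is a matching of at least $L/2$ edges, so there are more than $4h^2n$ edges. Repeatedly deleting vertices of degree less than $4h^2$ leaves a nonempty multigraph, and Proposition 1 supplies a closed walk with distinct colors.

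Let $a$ be the least offset on this walk, and add $a$ to all its vertices. Every edge remains a slide of the same link, and some edge now has offset 0. That edge is a link, and the other $2h-1$ edges show that the other links span it. This proves the claim.

Now let $\mu$ be any distribution on $E$, let $q=\lceil10q_0\rceil$, and draw $e_0,\dots,e_q$ independently from $\mu$. Call an index $s$ *essential* if $e_s$ is not spanned by $\{e_t:t\ne s\}$. Essential indices carry distinct links, none of which is spanned by the rest, so there are at most $q_0$ of them. By symmetry, $\{e_1,\dots,e_q\}$ spans $e_0$ with probability at least $1-q_0/(q+1)\ge0.9$. Since this holds for every $\mu$, the minimax theorem gives Lemma 1. ∎

We return to the theorem. Let $L=\lfloor m/2\rfloor$, fix $\lambda\le\lceil m/2\rceil$, and define
$$\phi(u)=\mathrm{HD}(x\langle u,\lambda\rangle,\,y\langle m,\lambda\rangle).$$
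We will estimate $\phi(u)-\phi(v)$, for all $m\le u<v\le n$, with error at most $\frac\varepsilon2\mathrm{HD}(x\langle u,m\rangle,x\langle v,m\rangle)$. This suffices: apply it once with $\lambda=\lceil m/2\rceil$, once to the reversed strings with $\lambda=\lfloor m/2\rfloor$, and add the two estimates. We set $\Delta_{ii}=0$.

*The sketch.* For each scale $K$, let
$$E_K=\{(u,v):\ m\le u<v\le n,\ \ \mathrm{HD}(x\langle u,m\rangle,x\langle v,m\rangle)\le K\}.$$
A *mismatch* of $(u,v)$ is an integer $0\le b<m$ with $x_{u-b}\ne x_{v-b}$. Put $p_0=1$, and $p_K=\min\{1,320h/(\varepsilon^2K)\}$ for $K>0$.

For each scale, Alice performs $R=\Theta(\log n)$ independent rounds. In each round she draws $F\subseteq E_K$ by Lemma 1 and sends it. For every $(u,v)\in F$, she samples each mismatch $b$ independently with probability $p_K$, and sends the sampled pairs $(b,x_{u-b})$.

*Estimating along a walk.* For $(u,v)\in F$ and $0\le a<L$ we have $a+\lambda\le m$, and hence
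$$\phi(u-a)-\phi(v-a)=\sum_{\substack{b\text{ a mismatch}\\ a\le b<a+\lambda}}\sigma_b,\qquad \sigma_b=\begin{cases}+1&\text{if }x_{u-b}\ne y_{m+a-b},\\-1&\text{otherwise.}\end{cases}$$
Bob knows $\sigma_b$ for the sampled mismatches. Their sum, divided by $p_K$, is an unbiased estimate of this difference, with variance at most $K(1-p_K)/p_K$.

Suppose now that $F$ spans some pair $(u,v)$. Bob chooses a spanning walk, as a function of $F$ and the pair only, and adds the signed estimates along it. The result is an unbiased estimate of $\phi(u)-\phi(v)$. The summands come from distinct links, so they are independent, and the total variance is at most $\varepsilon^2K^2/160$. By Chebyshev's inequality, the error is at most $\varepsilon K/4$ with probability at least $0.9$. If $p_K=1$, there is no error.

*Choosing the scale.* Given $(u,v)$, Bob takes the least scale $K$ at which the pair is spanned in at least $R/2$ rounds. He outputs the median of the estimates from those rounds. Let $\Delta=\mathrm{HD}(x\langle u,m\rangle,x\langle v,m\rangle)$. The pair belongs to $E_{K'}$ for a scale $K'\le2\Delta$, so a Chernoff bound gives $K\le2\Delta$, except with probability $e^{-\Omega(R)}$. Conditioned on all the sets $F$, the median has error at most $\varepsilon K/4$, again except with probability $e^{-\Omega(R)}$. A union bound over the pairs gives the required accuracy.

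*Size.* Alice aborts if some link has more than $640h/\varepsilon^2$ sampled mismatches. By a Chernoff bound, this has probability at most $n^{-100}$ per link. There are $O(\log m)$ scales, $O(\log n)$ rounds per scale, and $O(\frac nm\log^2n)$ links per round. Each link takes $O(\varepsilon^{-2}\log n\log m)$ bits. Theorem 1 follows. ∎

**Corollary 1.** *From the sketch of Theorem 1, Bob can compute numbers $G_i$ such that, with probability at least $1-1/n$,*
$$|G_i-(D_i-D^*)|\le\varepsilon(D_i+D^*)\qquad\text{for all }i.$$
*In that event, every minimizer of $G_i$ is a $(1+8\varepsilon)$-approximate best match. If moreover $y$ occurs in $x$, its occurrences are exactly the indices with $G_i=0$.*

*Proof.* Put $G_i=\max_j\Delta_{ij}$. Since $\mathrm{HD}(x^i,x^j)\le D_i+D_j$, we have
$$(1-\varepsilon)D_i-(1+\varepsilon)D_j\ \le\ \Delta_{ij}\ \le\ (1+\varepsilon)D_i-(1-\varepsilon)D_j.$$
Both bounds are largest when $D_j=D^*$, which proves the first assertion. An optimal index has $G$-value at most $2\varepsilon D^*$. Hence a minimizer $i$ satisfies $(1-\varepsilon)D_i\le(1+3\varepsilon)D^*$, and so $D_i\le(1+8\varepsilon)D^*$. Finally, if $D^*=0$, then $|G_i-D_i|\le D_i/2$. ∎

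**Corollary 2.** *Let $k\ge1$. Under the promise $D^*\le k$, a sketch of size $O((k+\log n)\frac nm\log^3n\log^2m)$ lets Bob list exactly the indices with $D_i=D^*$, with probability at least $1-1/n$.*

*Proof.* Use the sketch of Theorem 1 with $\varepsilon=1/8$, but send all the mismatches at scales $K\le6k$. Corollary 1 gives an index $i$ with $D_i\le2k$. Call $j$ *certified* if $j=i$, or if both halves of $\Delta_{ij}$ were computed at scales at most $6k$. Bob knows which indices are certified, and for them $\Delta_{ij}=D_i-D_j$. Every optimal $j$ is certified, because $\mathrm{HD}(x^i,x^j)\le3k$. Bob outputs the certified indices that maximize $\Delta_{ij}$. ∎

### 3.2 Lower bounds

**Theorem 2.** *There is a constant $C$ such that the following hold whenever $n\ge Cm$.*

*(a) If $0<\varepsilon\le1/8$ and $m\ge C\varepsilon^{-2}\log n$, then $(1+\varepsilon)$-approximate best match requires a sketch of size*
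$$\Omega\Big(\frac{n}{\varepsilon^2m}\cdot\log\frac nm\cdot\log\frac{\varepsilon^2m}{\log n}\Big).$$

*(b) If $C\log n\le k\le m$, then finding an optimal index under the promise $D^*\le k$ requires a sketch of size $\Omega\big(\frac{k}{\log n}\cdot\frac nm\log\frac nm\big)$.*

*Proof.* We begin with (a), by encoding permutations in the text. Let $t=\lfloor n/(2m)\rfloor$, which we may assume is at least 32. Let $b$ be the largest odd integer less than $1/(32\varepsilon^2)$, and put $\gamma=1/\sqrt{2b}>4\varepsilon$. The majority of $b$ uniform bits agrees with a given one of them with probability
$$\tfrac12+2^{-b}\tbinom{b-1}{(b-1)/2}\ge\tfrac{1+\gamma}2.$$
Let $\ell_1=\lceil C'b\log n\rceil$ for a large constant $C'$, and let $\ell_j=2^{j-1}\ell_1$. Take the largest $J$ with $\ell_1+\dots+\ell_J\le m/8$. If $C$ is large enough, then $J\ge1$ and $J=\Theta(\log(\varepsilon^2m/\log n))$.

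Alice is given independent uniform permutations $\pi_{j,r}$ of $[t]$, for $j\in[J]$ and $r\in[b]$. The shared randomness supplies a uniform marker $M\in\{0,1\}^m$ and independent uniform strings $c_{j,r,a}\in\{0,1\}^{\ell_j}$ for $a\in[t]$. The text consists of $t$ records, followed by zeros. Record $i$ consists of $M$, then $J$ blocks, then zeros up to length $2m$. Its $j$-th block is the bitwise majority of the $b$ strings $c_{j,r,\pi_{j,r}(i)}$, $r\in[b]$.

Given $(j,r,a)$, Bob wants to learn $i^*=\pi_{j,r}^{-1}(a)$. He sets $\ell=\ell_1+\dots+\ell_j<2\ell_j$ and uses the pattern
$$y=M[\ell+1,m]\circ Z\circ c_{j,r,a},$$
where $Z$ is a fresh shared uniform string of length $\ell-\ell_j$. Call a window *aligned* if it starts at position $\ell+1$ of a record.

The distance from $y$ to an aligned window is a sum of $\ell$ independent indicators. Its mean is at most $\ell/2-\gamma\ell/4$ in record $i^*$, and is exactly $\ell/2$ in every other record. By Hoeffding's inequality, all $t$ distances are within $\gamma\ell/16$ of their means, except with probability $2te^{-\gamma^2\ell/128}$. In that event, the aligned window of record $i^*$ has distance at most $\ell/2$, and every other aligned window is farther by at least $\gamma\ell/8>\varepsilon\ell/2$.

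Consider a window that is not aligned. Each of the first $m-\ell$ bits of $y$ is a bit of $M$, and it faces either a different bit of $M$ or a bit independent of $M$. Conditioned on everything but $M$, these comparisons produce $(m-\ell)/2\ge7m/16$ mismatches in expectation. Each bit of $M$ affects at most two comparisons. By McDiarmid's inequality, all such windows have distance at least $5m/16>2\ell$, except with probability $ne^{-m/128}$.

Thus, with probability at least $0.95$, the only valid answer is the aligned window of record $i^*$. So Bob learns $i^*$ with probability at least $0.6$. By Fano's inequality, each value $\pi_{j,r}^{-1}(a)$ has entropy at most $1+0.4\log t$, given the sketch and the shared randomness. By subadditivity of entropy, the sketch size is at least
$$Jb\,\big(\log t!-t(1+0.4\log t)\big)=\Omega(Jbt\log t).$$

For (b), use the same construction with $J=1$ and the largest odd $b$ for which $\ell_1\le k/8$. Then $b=\Theta(k/\log n)$, and the promise holds because $D^*\le\ell_1$. ∎

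When $m\ge64C\log n$ but $\varepsilon$ is too small for (a), we can apply (a) to the larger value $\sqrt{C\log n/m}$ and obtain $\Omega(n/\log n)$. Together with Corollary 1 and the option of sending the whole text, this gives the bound $\tilde\Theta(\min\{n,n/(\varepsilon^2m)\})$ stated in the introduction.

## 4 Edit distance

In this section $D_i=\mathrm{ED}(x^i,y)$. A lower bound follows from the previous construction.

**Proposition 2.** *If $n\ge Cm$ and $m\ge C\log n$, then for every finite $c$, the $c$-approximate best match problem under edit distance requires a sketch of size $\Omega(\frac nm\log\frac nm)$.*

*Proof.* Take $J=b=1$ in the proof of Theorem 2. The pattern occurs exactly in record $i^*$, and with probability at least $0.95$ it occurs nowhere else. ∎

For the upper bound we use the triangle inequality and two standard properties of edit distance.

- *Subadditivity:* $\mathrm{ED}(z\circ z',w\circ w')\le\mathrm{ED}(z,w)+\mathrm{ED}(z',w')$.
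- *Monotonicity:* if $|z|=|w|$, then $\mathrm{ED}(z[a,b],w[a,b])\le\mathrm{ED}(z,w)$. This is the monotonicity of the dynamic programming table along diagonals [18], applied at both ends.

We also use a known sketch for a single string. Ostrovsky and Rabani [15] embed edit distance on $\{0,1\}^\ell$, for $\ell\le m$, into $\ell_1$ with distortion $2^{O(\sqrt{\log m\log\log m})}$. Compose this embedding with the distance tests of [14] at $O(\log m)$ thresholds. This gives a sketch of $z\in\{0,1\}^\ell$ of size $O(\log m\log n)$. From it, for any $w\in\{0,1\}^\ell$, one obtains with probability $1-n^{-3}$ a number between $\mathrm{ED}(z,w)$ and $\alpha\,\mathrm{ED}(z,w)$, where
$$\alpha=2^{O(\sqrt{\log m\log\log m})}.$$

**Theorem 3.** *There is a sketch of size $O(\frac nm\log^4n\log m)$ that solves the $O(\alpha\log^2n)$-approximate best match problem under edit distance, with probability at least $1-1/n$.*

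*Proof.* Let $L=\lfloor m/6\rfloor$ and $r=h+2$. Write $d_\ell(u,v)=\mathrm{ED}(x\langle u,\ell\rangle,x\langle v,\ell\rangle)$. The following lemma provides the landmarks.

**Lemma 2.** *There is a set $B\subseteq[n]$ of size $O(\frac nL\log n\log m)$ with the following property. For all $u,v\in[2L,n]$ there is $0\le a<L$ such that $u-a\in B$ or $v-a\in B$, and*
$$d_L(u-a,v-a)\ge\frac{d_L(u,v)}{4r+2}.$$

*Proof.* Fix a power of two $K\le L$. A *$K$-fork* is a triple $(u,v,g)$, with $1\le g\le L$ and distinct $u,v\in[L,n-g]$, such that
$$d_L(u,v)\le K-1\qquad\text{and}\qquad d_g(u+g,v+g)>2r(K-1).$$
Its *entrances* are $u$ and $v$. Its *zones* are the intervals $[u+1,u+g]$ and $[v+1,v+g]$, which may overlap each other.

**Proposition 3.** *A family of $K$-forks in which zones of different forks are disjoint has at most $4rn/L$ members.*

*Proof.* Different forks of the family have different entrances. Consider the following walk on the integers, at times $\tau=0,\dots,L-1$. If the walker is at an entrance of a fork $(u,v,g)$ of the family and $\tau$ is $|u-v|$-even, it tosses a fair coin and moves to $u$ or to $v$ accordingly. In every case it then advances one position to the right.

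After a toss at $(u,v,g)$ at time $\tau$, there is no further toss before time $\tau+g$. Indeed, disjointness of zones excludes the entrances of other forks. The other entrance of the same fork can be reached only at time $\tau+|u-v|$, which is not $|u-v|$-even.

We claim that from any position and time, the probability of making at least $r$ tosses is at most $1/2$. Define the walker's *shift* to be its position minus the time. The shift changes only at tosses, and immediately after a toss it has one of at most $2n$ values. It suffices to show that distinct feasible sequences of $r$ outcomes end with distinct shifts, since the probability is then at most $2n/2^r\le1/2$.

Suppose that two such sequences end with the same shift. Let them first differ at time $\tau$, at the fork $(u,v,g)$. Associate with a shift $o$ the string
$$T(o)=x[o+\tau+1,\,o+\tau+g].$$
Immediately after this toss, the strings of the two walkers are the contents of the two zones.

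A later toss occurs at a time $\tau'$ with $g\le\tau'-\tau<L$. It moves a walker from a position $z$ to a position $z'$ with $d_L(z,z')\le K-1$. The walker's strings before and after this toss occupy the same interval inside $x\langle z,L\rangle$ and $x\langle z',L\rangle$, respectively. By monotonicity, they are within distance $K-1$. The two walkers end with the same string, so the contents of the two zones are within distance $2(r-1)(K-1)$. This contradicts the definition of a fork and proves the claim.

Applying the claim afresh after every $r$ tosses shows that the expected number of tosses is at most $2r$. Now start the walker uniformly in $[1-L,n]$. Tosses preserve uniformity, so at time $\tau$ it is uniform on $[1-L+\tau,n+\tau]$, which contains $[n]$. Each fork has two entrances and at least $L/2$ eligible times. It therefore contributes at least $L/(n+L)\ge L/(2n)$ to the expected number of tosses. The proposition follows. ∎

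For each $K$, scan the $K$-forks in order of nondecreasing $g$. Select a fork if its zones are disjoint from those of all the $K$-forks selected before it. Let $B$ consist of the endpoints of all selected zones, for all $K$, together with the multiples of $L$ in $[n]$. Proposition 3 gives the bound on $|B|$.

Every $K$-fork has a zone that meets a selected zone of no greater length, and hence contains an endpoint of it. So every fork has a point of $B$ in one of its zones.

Now let $u,v\in[2L,n]$ and $\Delta=d_L(u,v)$. If $\Delta=0$, choose $a$ so that $L$ divides $u-a$. Otherwise, let $K$ be the largest power of two not exceeding $\max\{1,\Delta/(2r+1)\}$. Then
$$\Delta/(4r+2)\le K\le\Delta\qquad\text{and}\qquad\Delta>(2r+1)(K-1).$$
If $d_L(u-a,v-a)\ge K$ for all $0\le a<L$, a multiple of $L$ again suffices. Otherwise, let $g$ be the least such offset with $d_L(u-g,v-g)\le K-1$, and note that $g\ge1$. Subadditivity and monotonicity give
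$$d_g(u,v)\ge\Delta-(K-1)>2r(K-1),$$
so $(u-g,v-g,g)$ is a $K$-fork. Hence $u-a$ or $v-a$ is in $B$ for some $0\le a<g$. The minimality of $g$ gives $d_L(u-a,v-a)\ge K$, which proves Lemma 2. ∎

*The sketch.* Alice sends the following two items, both for $x$ and for its reversal.

The first item describes distances within the text. For each scale $K$, apply Lemma 1 to the links $(u,v)$ with $u\ge2L$ and $d_{2L}(u,v)\le K$. With positive probability, the union of $h$ independent samples spans all these links. Alice sends such a union $F_K$. Over all scales this takes $O(\frac nm\log^4n\log m)$ bits.

For distinct $u,v\in[2L,n]$, Bob defines $\rho(u,v)$ as half the least scale $K$ for which $F_K$ spans the pair, and he sets $\rho(u,u)=0$. By monotonicity, the endpoints of a slide of a link in $F_K$ are within $d_L$-distance $K$. Therefore
$$\frac{d_L(u,v)}{4h}\ \le\ \rho(u,v)\ \le\ d_{2L}(u,v).\tag{1}$$

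The second item is the set $B$, together with the single-string sketch of $x\langle v,2L\rangle$ for each $v\in B$ with $v\ge2L$. This takes $O(\frac nm\log^2n\log^2m)$ bits. For each such $v$ and each $e\in[2L,m]$, Bob obtains a number $\eta(v,e)$ with
$$\mathrm{ED}(x\langle v,2L\rangle,y\langle e,2L\rangle)\ \le\ \eta(v,e)\ \le\ \alpha\,\mathrm{ED}(x\langle v,2L\rangle,y\langle e,2L\rangle).\tag{2}$$
After a constant number of repetitions of each single-string sketch, all these estimates hold, in both orientations, with probability at least $1-1/n$. Assume that they do.

*Bob's answer.* For a window $i$ and $e\in[2L,m]$, put $u=i+e-1$. Consider the numbers
$$\eta(u,e)/\alpha\quad(\text{if }u\in B)\qquad\text{and}\qquad\rho(u,v)-\eta(v,e)\quad(v\in B,\ v\ge2L).$$
By (1), (2) and the triangle inequality, each is at most $\mathrm{ED}(x\langle u,2L\rangle,y\langle e,2L\rangle)$. By monotonicity, this is at most $D_i$. Let $\Lambda_i$ be the maximum of 0 and all these numbers, over all $e$ and both orientations of the window. Then $\Lambda_i\le D_i$. Bob outputs an index that minimizes $\Lambda_i$.

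*Correctness.* We claim that for all $i,j$,
$$\mathrm{ED}(x^i,x^j)\le O(\alpha\log^2n)\cdot\max\{\Lambda_i,\Lambda_j\}.\tag{3}$$
Let $\Delta=\mathrm{ED}(x^i,x^j)$. In one of the two orientations, the suffixes of length $\lceil m/2\rceil$ of the two windows are at distance at least $\Delta/2$. These suffixes are covered by at most six intervals of length $L$, whose right ends exceed $\lfloor m/2\rfloor\ge3L$. By subadditivity and monotonicity, some $e'\in[3L,m]$ satisfies $d_L(i+e'-1,j+e'-1)\ge\Delta/12$.

Lemma 2 now gives $e\in[2L,m]$ such that one of $u=i+e-1$ and $v=j+e-1$ lies in $B$, and $d_L(u,v)\ge\Delta/(12(4r+2))$. By symmetry, assume that $v\in B$. Then $\Lambda_j\ge\eta(v,e)/\alpha$ and $\Lambda_i\ge\rho(u,v)-\eta(v,e)$. Using (1), we obtain
$$\Lambda_i+\alpha\Lambda_j\ \ge\ \rho(u,v)\ \ge\ \frac{\Delta}{48h(4r+2)},$$
which proves (3).

Finally, let $i$ be Bob's answer and let $j$ be optimal. Then $\Lambda_i\le\Lambda_j\le D^*$, so (3) gives $D_i\le D^*+\mathrm{ED}(x^i,x^j)=O(\alpha\log^2n)\,D^*$. ∎

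**Remark.** The proof uses the single-string sketch as a black box. Any sketch of size $s$ that approximates edit distance within a factor $\alpha$, with error probability $n^{-3}$, yields an $O(\alpha\log^2n)$-approximate best match from $O(\frac nm(s+\log^3n)\log n\log m)$ bits. The same holds for every subadditive and monotone integer-valued metric on strings of equal length that is bounded by the length.

## References

1. I. Althöfer, G. Das, D. Dobkin, D. Joseph, and J. Soares. On sparse spanners of weighted graphs. *Discrete & Computational Geometry*, 9:81–100, 1993.
2. A. Andoni, H. Hassanieh, P. Indyk, and D. Katabi. Shift finding in sub-linear time. In *Proceedings of SODA*, 2013.
3. Z. Bar-Yossef, T. S. Jayram, R. Krauthgamer, and R. Kumar. The sketching complexity of pattern matching. In *Proceedings of APPROX-RANDOM*, 2004.
4. D. Belazzougui, P. Boldi, R. Pagh, and S. Vigna. Fast prefix search in little space, with applications. In *Proceedings of ESA*, 2010.
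5. R. Clifford, T. Kociumaka, and E. Porat. The streaming $k$-mismatch problem. In *Proceedings of SODA*, 2019.
6. D. Gaboriau. Générateurs indépendants pour les systèmes d'isométries de dimension un. *Annales de l'Institut Fourier*, 47(1), 1997.
7. B. Gärtner and E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 25(4), 2001.
8. P. Indyk and T. Wagner. Approximate nearest neighbors in limited space. In *Proceedings of COLT*, 2018. arXiv:1807.00112.
9. N. T. Janakiraman, A. Vem, K. R. Narayanan, and J.-F. Chamberland. Sub-string/pattern matching in sub-linear time using a sparse Fourier transform approach. arXiv:1704.07852, 2017.
10. O. Janzer and B. Sudakov. On the Turán number of the hypercube. arXiv:2211.02015, 2022.
11. J. Kim, J. Lee, H. Liu, and T. Tran. Rainbow cycles in properly edge-colored graphs. *Combinatorica*, 44, 2024.
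12. T. Kociumaka, J. Nogler, and P. Wellnitz. On the communication complexity of approximate pattern matching. In *Proceedings of STOC*, 2024.
13. T. Kociumaka, J. Nogler, and P. Wellnitz. The communication complexity of pattern matching with edits revisited. arXiv:2604.15601, 2026.
14. E. Kushilevitz, R. Ostrovsky, and Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. *SIAM Journal on Computing*, 30(2):457–474, 2000.
15. R. Ostrovsky and Y. Rabani. Low distortion embeddings for edit distance. *Journal of the ACM*, 54(5), 2007.
16. G. E. Pibiri, Y. Shibuya, and A. Limasset. Locality-preserving minimal perfect hashing of $k$-mers. *Bioinformatics*, 39(Supplement 1), 2023.
17. S. Schleimer, D. S. Wilkerson, and A. Aiken. Winnowing: Local algorithms for document fingerprinting. In *Proceedings of SIGMOD*, 2003.
18. E. Ukkonen. Algorithms for approximate string matching. *Information and Control*, 64:100–118, 1985.
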